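# Capacity of Asymmetric, Multi-Relay, Single-Receiver Gaussian C-RAN Downlinks: Within One Unit of SNR per Relay, and Exactly When the Total Fronthaul Is Not Binding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The downlink of a Gaussian Cloud Radio Access Network (C-RAN) with one receiver is considered, for any number of relays and arbitrary relay powers and fronthaul capacities. A converse is derived from an extremal inequality for sums of dependent random vectors. It shows that the capacity is at most the rate that Marton's coding with Gaussian inputs achieves with one more unit of signal-to-noise ratio (SNR) at each relay. It also places Marton's coding within $\frac12\log\big(1+\frac1{1+4P_{\min}}\big)$ of capacity, where $P_{\min}$ is the smallest SNR. The capacity is found exactly when the total fronthaul constraint in Marton's bound is inactive, and when one relay knows the message and every other link satisfies an explicit rate condition.

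## I. Introduction

In a C-RAN downlink, a central unit drives several relays through rate-limited fronthaul links. Dependent relay signals give a beamforming gain, but creating the dependence uses fronthaul. With one receiver, the capacity problem is to find the best tradeoff between the two.

Traskov and Kramer [2] proposed Marton's coding for this purpose. For two relays, Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] proved it optimal in certain regimes by adapting Ozarow's auxiliary variable [8]. Saeedi Bidokhti, Kramer and Shamai [1] treated $M$ relays with equal powers and equal link capacities, and found the capacity for a range of link capacities. Conferencing relays were added in [5]. For arbitrary parameters, [6] and [7] approximate the capacity by comparison with the cut-set bound. Their gaps grow with $M$ and do not shrink with the SNR.

We study networks without symmetry. Let $R_G$ be the rate of Marton's coding with Gaussian inputs. We prove the following.

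- For all powers and link capacities, the capacity exceeds $R_G$ by at most $\frac12\log\big(1+\frac1{1+4P_{\min}}\big)$. For any $M$, this is below 0.5 bit, below 0.132 bit if all SNRs are at least 0 dB, and below 0.018 bit if they are at least 10 dB. The order $1/P_{\min}$ cannot be improved.
- The capacity equals $R_G$ if the constraint on the total fronthaul is inactive at an optimal covariance matrix. We also give explicit conditions for an exact result when one relay knows the message.

The difficulty in asymmetric networks is that, in general, no noisy version of the output makes the optimal inputs conditionally independent. We therefore replace Ozarow's variable by a Gaussian random walk built from the code. Each step is obtained by transporting the output to a Gaussian vector, conditioned on the relay signals revealed so far. The transport inequality is due to Talagrand [10], see also Rioul [11]. Adding noise to a transport map to limit its information cost appears in work of Bai, Wu and Özgür [12]. Chen [9] used several Ozarow-type variables for weighted rates in multiple description coding.

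Section II gives the setup and Section III recalls the lower bound. Section IV presents the extremal inequality and the upper bound. Section V compares the bounds.

## II. Preliminaries and Problem Setup

### A. Notation

Logarithms are natural. We write $[j]=\{1,\ldots,j\}$, $[0]=\varnothing$, $\mathcal M=[M]$, and $X_{\mathcal S}=(X_m)_{m\in\mathcal S}$. The multi-information is
$$I(X_{\mathcal S})=\sum_{m\in\mathcal S}I(X_m;X_{\mathcal S\cap[m-1]}).$$
For a random vector $T$ in $\mathbb R^n$, let $\bar h(T|V)=h(T|V)-\frac n2\log(2\pi e)$. The set of positive semidefinite matrices with diagonal $\mathbf P$ is $\mathcal K(\mathbf P)$.

A *weight vector* $\mu$ and its differences $\alpha_j$ satisfy
$$1=\mu_0\ge\mu_1\ge\cdots\ge\mu_M\ge\mu_{M+1}=0,\qquad \alpha_j=\mu_j-\mu_{j+1}.$$
Sums over $j$ start at $0$ and sums over $m$ start at $1$. Terms of weight zero are always omitted.

### B. Model

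A source maps a uniform message $W$ of rate $R$ to discrete descriptions $\mathbb V_1,\ldots,\mathbb V_M$ with $H(\mathbb V_m)\le nC_m$. Here $M\ge2$ and $0\le C_m<\infty$. Relay $m$ maps $\mathbb V_m$ to $X_m^n\in\mathbb R^n$, subject to $\mathbb E\|X_m^n\|^2\le nP_m$ with $P_m>0$. The receiver observes
$$Y^n=\sum_m X_m^n+Z^n,$$
where $Z^n\sim\mathcal N(0,\mathbf I)$ is independent of $W$. Channel gains are absorbed into the powers, so $P_m$ is the SNR of relay $m$.

The capacity $C^{(M)}$ is the supremum of the rates achievable with vanishing error probability. We write $C(\mathcal S)=\sum_{m\in\mathcal S}C_m$ and $P_{\min}=\min_mP_m$.

## III. A Lower Bound

For $\mathbf K\in\mathcal K(\mathbf P)$ and $X_{\mathcal M}\sim\mathcal N(0,\mathbf K)$, define
$$
\begin{aligned}
f_{\mathcal S}(\mathbf K)&=C(\mathcal S)-I(X_{\mathcal S})+I(X_{\mathcal M};Y|X_{\mathcal S})\\
&=C(\mathcal S)+\frac12\log\frac{\det\operatorname{Cov}(X_{\mathcal S},Y)}{\prod_{m\in\mathcal S}P_m},
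\end{aligned}\tag{1}
$$
where the determinant is that of the joint covariance matrix. Let
$$R_G=R_G(\mathbf P)=\max_{\mathbf K\in\mathcal K(\mathbf P)}\ \min_{\mathcal S\subseteq\mathcal M}f_{\mathcal S}(\mathbf K).\tag{2}$$

**Theorem 1 (known).** *We have $C^{(M)}\ge R_G$.*

This is the Marton bound of [2] for two relays and of [1] for symmetric networks. In general it is the distributed decode–forward bound [6, Theorem 1], with each relay's auxiliary variable equal to its fronthaul symbol. Gaussian alphabets follow by the usual quantization [13, Section 3.4].

Each $f_{\mathcal S}$ is concave, so (2) is a convex program. We use its dual. Put $v_j=\operatorname{Var}(\sum_mX_m|X_{[j]})$ and
$$
\begin{aligned}
L_\mu(\mathbf K)&=\sum_{j\le M}\alpha_jf_{[j]}(\mathbf K)\\
&=\sum_m\mu_mC_m+\sum_{j<M}\frac{\alpha_j}2\log(1+v_j)-\sum_m\mu_mI(X_m;X_{[m-1]}).
\end{aligned}\tag{3}
$$

**Lemma 1.** *After relabeling the relays, there is a weight vector with $L_\mu\le R_G$ on $\mathcal K(\mathbf P)$. Every maximizer $\mathbf K^\star$ of (2) is nonsingular and satisfies $f_{[j]}(\mathbf K^\star)=R_G$ whenever $\alpha_j>0$.*

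The proof is in Appendix A.

## IV. An Upper Bound

For random vectors $A_1,\ldots,A_M$ in $\mathbb R^n$ with sum $T$, define
$$J_\mu(A)=\sum_{j<M}\alpha_j\bar h(T|A_{[j]})-\sum_m\mu_mI(A_m;A_{[m-1]}).\tag{4}$$
We require $\bar h(T|A_{[j]})$ to be finite for all $j<M$ with $\mu_j>0$. The chain rule and the identity $\bar h(T|A_{[M-1]})=\bar h(A_M|A_{[M-1]})$ give
$$J_\mu(A)=\bar h(T)-\sum_{m<M}\mu_mI(A_m;T,A_{[m-1]})-\mu_M\bar h(A_M).\tag{5}$$

**Theorem 2.** *Fix a weight vector and $Q_1,\ldots,Q_M>0$. There are $g_1,\ldots,g_M>0$ such that*
$$g_m^2s_m+\mu_mg_m=Q_m,\qquad s_m=\sum_{j<m}\frac{\alpha_j}{G_j},\qquad G_j=\sum_{m>j}g_m.\tag{6}$$
*For every $n$ and all $A_1,\ldots,A_M$ as above with $\mathbb E\|A_m\|^2\le nQ_m$, we have*
$$\frac1nJ_\mu(A)\le\Psi_\mu(\mathbf Q):=\sum_{j<M}\frac{\alpha_j}2\log(\mu_jG_j)+\sum_m\frac{\mu_m}2\log\frac{\mu_{m-1}g_m}{Q_m}.\tag{7}$$
*Equality holds for $n=1$ and*
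$$A_m^\star=g_mU_m+N_m,\qquad U_m=\sum_{j<m}\xi_j,\tag{8}$$
*where $\xi_j\sim\mathcal N(0,\alpha_j/G_j)$ and $N_m\sim\mathcal N(0,\mu_mg_m)$ are all independent.*

*Proof outline.* For arbitrary $A$, we construct increments $\xi_j$ whose entries have the Gaussian laws in (8). Each $\xi_j$ is independent of $A_{[j]}$ and of the earlier increments, and its correlation with $T$ bounds a conditional entropy of $T$ from above. By independence,
$$\sum_j\mathbb E\langle T,\xi_j\rangle=\sum_m\mathbb E\langle A_m,U_m\rangle.$$
Each $U_m$ is exactly Gaussian, so the rate-distortion bound limits $\mathbb E\langle A_m,U_m\rangle$ in terms of $I(A_m;U_m)$. Appendix B gives the full proof.

**Theorem 3.** *For every labeling of the relays and every weight vector,*
$$C^{(M)}\le\sum_m\mu_mC_m+\Psi_\mu(\mathbf Q),\tag{9}$$
*provided that $Q_m\ge P_m$ for $m<M$ and $Q_M\ge P_M+1$.*

*Proof.* Given a code, set $A_m=X_m^n$ for $m<M$ and $A_M=X_M^n+Z^n$. Then $T=Y^n$, and the hypotheses of Theorem 2 hold. Fano's inequality and the fronthaul constraints give
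$$
\begin{aligned}
\bar h(T)&=I(X_{\mathcal M}^n;Y^n)\ge nR-o(n),\\
I(A_m;T,A_{[m-1]})&\le H(X_m^n)\le nC_m,\qquad m<M,\\
\bar h(A_M)&=I(X_M^n;A_M)\le nC_M.
\end{aligned}
$$
Insert these bounds into (5) and apply (7). ∎

**Remark 1.** In (8) we have $\mathbb E[A_i^\star A_m^\star]=g_ig_ms_i$ for $i<m$, and $\mathbb E[A_m^\star T]=g_m$. Conditional independence given $T$ plus Gaussian noise would therefore force $s_1=\cdots=s_{M-1}$. This is why unequal weights call for more than one auxiliary variable.

## V. The Asymmetric Gaussian C-RAN

We first compare the bounds for all parameters.

**Theorem 4.** *Let $\Delta=\frac12\log\big(1+\frac1{1+4P_{\min}}\big)$. For all $M$, powers and link capacities,*
$$R_G(\mathbf P)\le C^{(M)}\le\min\{R_G(\mathbf P+\mathbf 1),\ R_G(\mathbf P)+\Delta\}.\tag{10}$$

*Proof.* Apply Lemma 1 to the network with powers $\mathbf Q=\mathbf P+\mathbf 1$. By (6), the covariance matrix of $A^\star$ lies in $\mathcal K(\mathbf Q)$. Comparing (3) with (4) gives
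$$\sum_m\mu_mC_m+J_\mu(A^\star)\le L_\mu(\operatorname{Cov}A^\star)\le R_G(\mathbf P+\mathbf 1).$$
Theorem 3 yields the first upper bound.

Next apply Lemma 1 to the original network, and let $\mathbf Q=(P_1,\ldots,P_{M-1},P_M+1)$. Define
$$X_m=A_m^\star\quad(m<M),\qquad X_M=\sqrt{\frac{P_M}{P_M+1}}\,A_M^\star.$$
These inputs have a covariance matrix $\mathbf K\in\mathcal K(\mathbf P)$, and the mutual informations in (3) and (4) agree. The difference $A_M^\star-X_M$ has standard deviation
$$\delta=\sqrt{P_M+1}-\sqrt{P_M}\le(1+4P_M)^{-1/2}.$$
For $j<M$, the triangle and Cauchy–Schwarz inequalities give
$$\operatorname{Var}(T|A_{[j]}^\star)\le(\sqrt{v_j}+\delta)^2\le(1+v_j)(1+\delta^2).\tag{11}$$
Hence the right side of (9) is at most $L_\mu(\mathbf K)+\frac12\log(1+\delta^2)\le R_G+\Delta$. ∎

**Remark 2.** The order of $\Delta$ is optimal. Take two relays with power $P$, and let $e^{2C_1}=e^{2C_2}=a:=1+4P$. Sending $W$ to both relays achieves $\frac12\log a$. If the optimal correlation coefficient in (2) is $1-\eta$, then $e^{2R_G}\le a-2P\eta$ and $e^{2R_G}\le2a^2\eta$. Eliminating $\eta$ gives
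$$C^{(2)}-R_G\ge\tfrac12\log(1+P/a^2),$$
which is asymptotic to $\Delta/4$ as $P\to\infty$.

We now give two regimes in which the bounds meet.

**Theorem 5.**

*(a) Suppose a maximizer of (2) satisfies*
$$\sum_mC_m-I(X_{\mathcal M})>R_G.\tag{12}$$
*Then $C^{(M)}=R_G$.*

*(b) Let $R_G'=\max_{\mathbf K\in\mathcal K(\mathbf P)}\min_{\mathcal S\subseteq[M-1]}f_{\mathcal S}(\mathbf K)$. Suppose that $C_M\ge R_G'$ and*
$$e^{2C_m}(e^{2C_m}-1)\le P_mP_M\qquad\text{for all }m<M.\tag{13}$$
*Then $C^{(M)}=R_G'$.*

**Remark 3.** Part (b) describes a base station that knows the message and is helped by any number of remote radio heads. If $P_M\ge1+P_m$ for all $m<M$, then (13) holds whenever $C_m\le\frac12\log(1+P_m)$. In that case the capacity is determined whenever no helper's fronthaul exceeds the capacity of its own radio link.

*Proof of Theorem 5.* For a given labeling, let $\mathbf Q=(P_1,\ldots,P_{M-1},P_M+1)$ and $\mathbf E=\operatorname{diag}(0,\ldots,0,1)$. For $\mathcal S\subseteq[M-1]$ and $A\sim\mathcal N(0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\in\mathcal K(\mathbf Q)$, define
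$$\bar f_{\mathcal S}(\boldsymbol\Sigma)=C(\mathcal S)+\frac12\log\frac{\det\operatorname{Cov}(A_{\mathcal S},T)}{\prod_{m\in\mathcal S}P_m}.$$
Then $f_{\mathcal S}(\mathbf K)=\bar f_{\mathcal S}(\mathbf K+\mathbf E)$. If $\mu_M=0$, the concave function
$$\bar L_\mu=\sum_{j<M}\alpha_j\bar f_{[j]}$$
equals $\sum_m\mu_mC_m+J_\mu(A)$. Theorem 3 thus gives
$$C^{(M)}\le\bar L_\mu(\operatorname{Cov}A^\star).\tag{14}$$

*Part (a).* Take the labeling and weights of Lemma 1, and let $\mathbf K^\star$ satisfy (12). This says that $f_{\mathcal M}(\mathbf K^\star)>R_G$, so $\mu_M=\alpha_M=0$.

The matrix $\mathbf K^\star$ maximizes $L_\mu$ and is nonsingular. Hence $\mathbf K^\star+\mathbf E$ is a local maximizer of $\bar L_\mu$ on $\mathcal K(\mathbf Q)$. By concavity it is a global maximizer, and (14) gives $C^{(M)}\le R_G$.

*Part (b).* Let $\bar{\boldsymbol\Sigma}$ attain
$$\bar R=\max_{\boldsymbol\Sigma\in\mathcal K(\mathbf Q)}\ \min_{\mathcal S\subseteq[M-1]}\bar f_{\mathcal S}(\boldsymbol\Sigma).$$
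Clearly $R_G'\le\bar R$. Lemma 1 also holds for this problem (see Appendix A). It relabels the first $M-1$ relays and gives weights with $\mu_M=0$ and $\max\bar L_\mu=\bar L_\mu(\bar{\boldsymbol\Sigma})=\bar R$. By (14), $C^{(M)}\le\bar R$. We will show that $\bar{\boldsymbol\Sigma}-\mathbf E$ is a valid input covariance.

Put $k=M-1$. If $\mu_k=0$, a small increase of the $(k,M)$ and $(M,k)$ entries of the nonsingular matrix $\bar{\boldsymbol\Sigma}$ would increase every $\bar f_{[j]}$ of positive weight. Hence $\mu_k>0$. Then $\bar L_\mu$ contains the term $\frac{\mu_k}2\log\det\boldsymbol\Sigma$ and is strictly concave. By Theorem 2, its unique maximizer is $\bar{\boldsymbol\Sigma}=\operatorname{Cov}A^\star$.

We claim that
$$d_k:=\mu_kg_k\ge P_ke^{-2C_k}.\tag{15}$$
If $s_k=0$, this follows from (6). Otherwise let $j<k$ be the largest index with $\alpha_j>0$. Since $\bar f_{[j]\cup\{k\}}(\bar{\boldsymbol\Sigma})\ge\bar R=\bar f_{[j]}(\bar{\boldsymbol\Sigma})$, we have
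$$C_k\ge I(A_k^\star;T,A_{[j]}^\star)\ge I(A_k^\star;U_k)=\frac12\log\frac{P_k}{d_k}.$$
The second inequality holds because $U_k=U_{j+1}$ is a function of $(T,A_{[j]}^\star)$ and independent noise (Appendix B, Step 5). This proves (15).

Let $c=s_k/\mu_k^2$ and $d_M=\mu_kg_M$. Since $s_M=s_k+\mu_k/g_M$, the last two equations of (6) read
$$cd_k^2+d_k=P_k,\qquad cd_M^2+d_M=P_M+1.$$
The first equation, (15) and (13) give
$$c\le e^{2C_k}(e^{2C_k}-1)/P_k\le P_M.$$
The second equation then forces $d_M\ge1$. Therefore
$$\operatorname{Var}(A_M^\star|A_{[k]}^\star)\ge\operatorname{Var}(g_M\xi_k)=d_M\ge1.$$
By the Schur complement criterion, $\bar{\boldsymbol\Sigma}-\mathbf E\in\mathcal K(\mathbf P)$. Thus $R_G'=\bar R$.

Finally, approximate $\bar{\boldsymbol\Sigma}-\mathbf E$ by nonsingular matrices in $\mathcal K(\mathbf P)$. Theorem 1 achieves every $R<R_G'$ if link $M$ is made large enough. In such a code we may replace $\mathbb V_M$ by $W$, which needs only rate $R\le C_M$. ∎

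**Remark 4.** Let $M=3$, $\mathbf P=(16,13,12)$, $e^{2C_1}=2$, $e^{2C_2}=13/3$ and $e^{2C_3}>27/2$. Choose $\mathbf K_{12}=\mathbf K_{13}=4$ and $\mathbf K_{23}=7$. Then $e^{2f_{\mathcal S}}=72$ for $\mathcal S=\varnothing,\{1\},\{1,2\}$, and it is larger for all other sets. For $(\mu_1,\mu_2,\mu_3)=(\frac12,\frac14,0)$ and $\mathbf Q=(16,13,13)$, the choice $g_m=24$ solves (6), and (9) equals $\frac12\log72$. This is therefore the capacity.

The cut-set bound is strictly larger here. It omits the terms $I(X_{\mathcal S})$, so only $\varnothing$ and $\{1\}$ remain tight at $\mathbf K$, and increasing $\mathbf K_{23}$ improves both.

The argument extends to $d$ receive antennas. Let $X_m\in\mathbb R^d$ be the signal of relay $m$ as seen at the receiver. Let the noise have covariance $\mathbf I$, and impose
$$\frac1n\sum_i\mathbb E[X_{m,i}X_{m,i}^{\mathsf T}]\preceq\mathbf P_m,\qquad \mathbf P_m\succ0.$$
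Define $R_G$ by (1)–(2), with diagonal blocks $\mathbf P_m$ and with $\det\mathbf P_m$ in the denominator. Let $P_{\min}$ be the smallest eigenvalue of any $\mathbf P_m$.

**Theorem 6.** *Under these positive definite covariance constraints, $R_G\le C^{(M)}\le R_G+d\Delta$. If a maximizer satisfies (12), then $C^{(M)}=R_G$.*

The proof is in Appendix C.

## VI. Concluding Remarks

For the scalar single-receiver Gaussian C-RAN, no coding technique can gain more over Gaussian Marton coding than one unit of SNR per relay. None gains anything when the total fronthaul constraint is inactive. When that constraint is active, we obtain (10) and the exact result of Theorem 5(b), but we do not determine the capacity in general. The exact results of [1], [3], [4] cover parts of this case, and Remark 2 shows that $R_G$ is not always the capacity there.

## Appendix A: Proof of Lemma 1

We use three properties.

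1. Each $f_{\mathcal S}$ is concave and upper semicontinuous on the compact convex set $\mathcal K(\mathbf P)$, and is finite at nonsingular matrices.
2. At nonsingular matrices, $f_{\mathcal S}$ is submodular in $\mathcal S$, because it is a joint entropy plus a modular function.
3. The function for the full set is $\frac12\log\det\mathbf K$ plus a constant.

The family $\bar f_{\mathcal S}$ on $\mathcal K(\mathbf Q)$, with full set $[M-1]$, has the same properties. The proof applies to it unchanged.

By properties 1 and 3, the maximum in (2) is attained, and only at nonsingular matrices. Consider the vectors $(t_{\mathcal S})$ such that, for some nonsingular $\mathbf K$, $t_{\mathcal S}\le f_{\mathcal S}(\mathbf K)$ for all $\mathcal S$. They form a convex set disjoint from $\{t:\min_{\mathcal S}t_{\mathcal S}>R_G\}$. A separating hyperplane gives a probability vector $\beta$ with
$$\sum_{\mathcal S}\beta_{\mathcal S}f_{\mathcal S}(\mathbf K)\le R_G\qquad\text{for all nonsingular }\mathbf K.$$

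Among all such $\beta$, choose one that maximizes $\sum_{\mathcal S}\beta_{\mathcal S}|\mathcal S|^2$. Suppose two sets in its support are not nested. Moving equal mass from them to their union and intersection preserves the inequality, by property 2, and increases the objective. So the support is a chain. After relabeling, it consists of sets $[j]$, and we put $\alpha_j=\beta_{[j]}$.

The inequality extends to singular $\mathbf K$ by concavity along the segment to $\operatorname{diag}(\mathbf P)$. At a maximizer of (2), every $f_{[j]}$ is at least $R_G$, so those of positive weight equal $R_G$. ∎

## Appendix B: Proof of Theorem 2

*Step 1: Solving (6).* Let $a=\min_mQ_m$ and $b=M\max_mQ_m$. For $g\in[a,b]^M$, compute $s_m$ from (6). Then
$$\frac{1-\mu_m}{Mb}\le s_m\le\frac{1-\mu_m}a.$$
Let $g_m'$ be the positive root of $s_mx^2+\mu_mx=Q_m$. The left side is at most $a$ at $x=a$ and at least $b/M$ at $x=b$, so $g_m'\in[a,b]$. The continuous map $g\mapsto g'$ has a fixed point by Brouwer's theorem.

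*Step 2: A transport inequality.* The following is a conditional form of the argument in [10], [11].

**Lemma 2.** *Let $T\in\mathbb R^n$ have a finite second moment, and let $\bar h(T|V)$ be finite. There is a function $B$ of $(T,V)$ that is $\mathcal N(0,\mathbf I)$, is independent of $V$, and satisfies*
$$\bar h(T|V)\le n\log\sigma+\frac{\mathbb E\langle T,B\rangle}\sigma-n\qquad\text{for all }\sigma>0.\tag{16}$$

*Proof.* Condition on $(V,T^{i-1})$, and let $p$ and $F$ be the conditional density and distribution function of $T_i$. Let $\varphi$ and $\Phi$ be the standard normal ones. Put $B_i=\Phi^{-1}(F(T_i))$. This variable is standard normal and independent of $(V,T^{i-1})$, so $B$ has the required law and independence.

Almost surely $T_i=q(B_i)$, where $q=F^{-1}\circ\Phi$ is increasing. Differentiating $F\circ q=\Phi$ gives $p(q(x))q'(x)=\varphi(x)$ almost everywhere. Hence
$$\bar h(T_i|V,T^{i-1})=\mathbb E\log q'(B_i)\le\log\sigma+\frac{\mathbb Eq'(B_i)}\sigma-1.$$
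Integration by parts gives
$$\int xq(x)\varphi(x)\,dx=\int\varphi\,dq\ge\int\varphi(x)q'(x)\,dx.$$
Thus $\mathbb Eq'(B_i)\le\mathbb E[T_iB_i]$. Summing over $i$ proves (16). ∎

If $n=1$ and $(T,V)$ is jointly Gaussian, then $B$ is the standardized residual of $T$ given $V$. In that case (16) is tight for $\sigma^2=\operatorname{Var}(T|V)$.

*Step 3: Constructing the walk.* We may assume $J_\mu(A)>-\infty$, so every term of positive weight in (5) is finite. Define $\xi_0,\ldots,\xi_{M-1}$ recursively. Write
$$\Omega_j=(A_{[j]},\xi_0,\ldots,\xi_{j-1}),\qquad h_j=\bar h(T|\Omega_j).$$
The number $h_0$ is finite. Identity (19) below shows inductively that $h_j$ is finite for every $j<M$ with $\mu_j>0$.

If $\alpha_j=0$, set $\xi_j=0$. Otherwise take $B_j$ from Lemma 2 with $V=\Omega_j$, take a fresh independent $B_j'\sim\mathcal N(0,\mathbf I)$, and set
$$\xi_j=\frac{\alpha_jB_j+\sqrt{\alpha_j\mu_{j+1}}\,B_j'}{\sqrt{\mu_jG_j}}.\tag{17}$$
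Then $\xi_j\sim\mathcal N(0,(\alpha_j/G_j)\mathbf I)$ is independent of $\Omega_j$. Consequently $U_m=\sum_{j<m}\xi_j$ is $\mathcal N(0,s_m\mathbf I)$, and
$$\sum_{j<M}\mathbb E\langle T,\xi_j\rangle=\sum_{j<M}\sum_{m>j}\mathbb E\langle A_m,\xi_j\rangle=\sum_m\mathbb E\langle A_m,U_m\rangle.\tag{18}$$

Let $\mu_m>0$. Since $B_{m-1}$ is determined by $(T,\Omega_{m-1})$, (17) gives
$$I(T;\xi_{m-1}|\Omega_{m-1})=\ell_m:=\frac n2\log\frac{\mu_{m-1}}{\mu_m}.$$
This also holds when $\alpha_{m-1}=0$.

The increments $\xi_0,\ldots,\xi_{m-1}$ are functions of $(T,A_{[m-1]})$ and independent noise. For $m<M$, it follows that
$$
\begin{aligned}
I(A_m;T,A_{[m-1]})&=I(A_m;T,\Omega_{m-1},\xi_{m-1})\\
&=I(A_m;\Omega_{m-1},\xi_{m-1})+h_{m-1}-\ell_m-h_m.
\end{aligned}\tag{19}
$$
For $m=M$, the difference $T-A_M$ is determined by $\Omega_{M-1}$, so
$$\bar h(A_M)=I(A_M;\Omega_{M-1},\xi_{M-1})+h_{M-1}-\ell_M.\tag{20}$$
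Insert (19)–(20) into (5). Since $U_m$ is a function of $(\Omega_{m-1},\xi_{m-1})$, we obtain
$$J_\mu(A)\le\sum_{j<M}\alpha_jh_j+\sum_m\mu_m\ell_m-\sum_m\mu_mI(A_m;U_m).\tag{21}$$

*Step 4: Bounding the terms.* For $\alpha_j>0$, apply (16) with $\sigma^2=\mu_jG_j$ and use (17):
$$\alpha_jh_j\le\frac{n\alpha_j}2\log(\mu_jG_j)+\mathbb E\langle T,\xi_j\rangle-n\alpha_j.\tag{22}$$
We also claim that
$$\mathbb E\langle A_m,U_m\rangle-\mu_mI(A_m;U_m)\le ng_ms_m+\frac{n\mu_m}2\log\frac{\mu_mg_m}{Q_m}.\tag{23}$$
If $s_m=0$, both sides vanish. If $\mu_m=0$, this is the Cauchy–Schwarz inequality.

Otherwise write $\mathbb E\langle A_m,U_m\rangle=n\rho\sqrt{Q_ms_m}$. Estimating $U_m$ by $\rho\sqrt{s_m/Q_m}\,A_m$ gives mean squared error at most $ns_m(1-\rho^2)$. As $U_m$ is Gaussian,
$$I(A_m;U_m)\ge-\frac n2\log(1-\rho^2).$$
The function $\rho\sqrt{Q_ms_m}+\frac{\mu_m}2\log(1-\rho^2)$ is concave. By (6), its derivative vanishes at $\rho=g_m\sqrt{s_m/Q_m}$. Evaluating it there gives (23).

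Combine (18) and (21)–(23). The terms without logarithms cancel because $\sum_mg_ms_m=\sum_{j<M}\alpha_j$. What remains is (7).

*Step 5: Equality.* Take $A^\star$ and $\xi_j$ from (8). The residual of $T$ given $\Omega_j$ is
$$\widetilde T_j=\sum_{i=j}^{M-1}G_i\xi_i+\sum_{m>j}N_m.$$
For $m>j$ we have
$$\mathbb E[A_m^\star\widetilde T_j]=g_m(\mu_j-\mu_m)+\mu_mg_m=\mu_jg_m.$$
Summing over $m>j$ gives $\operatorname{Var}\widetilde T_j=\mu_jG_j$. Also $\mathbb E[\xi_j\widetilde T_j]=\alpha_j$, and $\mathbb E[A_m^\star\xi_j]=g_m\alpha_j/G_j$ for $m>j$. Hence, for $\alpha_j>0$, the Gaussian variable
$$\xi_j-\frac{\alpha_j}{\mu_jG_j}\widetilde T_j$$
is independent of $(A^\star,\xi_0,\ldots,\xi_{j-1})$ and has variance $\alpha_j\mu_{j+1}/(\mu_jG_j)$. So $(A^\star,\xi)$ has exactly the joint law produced by (17).

Now (21) is tight because $N_m$ is independent of $(\Omega_{m-1},\xi_{m-1})$. Inequality (22) is tight because $\operatorname{Var}(T|\Omega_j)=\mu_jG_j$. Inequality (23) is tight by (8). Therefore $J_\mu(A^\star)=\Psi_\mu(\mathbf Q)$. ∎

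## Appendix C: Proof of Theorem 6

Theorem 1 and Lemma 1 hold unchanged. We extend Theorem 2 to covariance constraints $\mathbf Q_m\succ0$, with $\Psi_\mu$ defined as $J_\mu(A^\star)$. Now $g_m$, $G_j$ and $s_m=\sum_{j<m}\alpha_jG_j^{-1}$ are symmetric $d\times d$ matrices acting on each channel use. Equation (6) becomes
$$g_ms_mg_m+\mu_mg_m=\mathbf Q_m.$$

In Step 1, the solution for given $s_m$ is $\mathbf Q_m$ if $\mu_m=1$. Otherwise it is
$$s_m^{-1/2}\Big[\big(s_m^{1/2}\mathbf Q_ms_m^{1/2}+\tfrac14\mu_m^2\mathbf I\big)^{1/2}-\tfrac12\mu_m\mathbf I\Big]s_m^{-1/2}.$$
Let $a$ and $b/M$ be the smallest and largest eigenvalues of the $\mathbf Q_m$. Evaluating the equation on eigenvectors of the solution shows that the set $\{a\mathbf I\preceq g_m\preceq b\mathbf I\text{ for all }m\}$ is mapped into itself. Brouwer's theorem applies again.

In Steps 3 and 4, apply Lemma 2 to $(\mu_jG_j)^{-1/2}T\in\mathbb R^{nd}$ with $\sigma=1$, and use the factor $(\mu_jG_j)^{-1/2}$ in (17).

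To replace (23) when $s_m\ne0$, let $\Lambda=g_m+\mu_ms_m^{-1}$. If $\mu_m>0$, bound $h(U_m|A_m)$ by the cross-entropy with $\mathcal N(\Lambda^{-1}A_m,\mu_m\Lambda^{-1})$. If $\mu_m=0$, use $\mathbb E\|\Lambda^{1/2}U_m-\Lambda^{-1/2}A_m\|^2\ge0$. In both cases the left side of (23) is at most $\frac12\mathbb E\langle A_m,\Lambda^{-1}A_m\rangle$ plus $n$ times a constant that does not depend on $A$. The quadratic term is at most $\frac n2\operatorname{tr}(\Lambda^{-1}\mathbf Q_m)$. Both bounds are tight for (8), where the Gaussian law just used is the conditional law of $U_m$ given $A_m^\star$.

The covariance identities of Step 5 hold as matrix identities. This extends Theorems 2 and 3, and the proof of Theorem 5(a) applies with $\mathbf E$ equal to the identity in the last block.

For the gap, take $X_M=\mathbf P_M^{1/2}(\mathbf P_M+\mathbf I)^{-1/2}A_M^\star$ in the proof of Theorem 4. Then
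$$\operatorname{Cov}(A_M^\star-X_M)\preceq(1+4P_{\min})^{-1}\mathbf I.$$
Applying (11) in every direction and taking determinants gives the gap $d\Delta$. ∎
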